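# The Price of Relativity: An Exponential Gap between Absolute and Rotary Positional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotary Position Embedding (RoPE) makes attention scores depend on positions only through their offset. This restriction appears harmless when the desired attention pattern itself depends only on the offset. We show that it can cost an exponential increase in dimension. For every large context length $n$, we construct an offset pattern that absolute embeddings realize in dimension $O(\sqrt{\log n})$, while RoPE needs dimension $2^{\Theta(\sqrt{\log n})}$. The lower bound allows arbitrary real frequencies and infinite precision. It holds for every inner-product score that is exactly relative, whereas the absolute embedding uses only floating-point numbers with $O(\sqrt{\log n})$ bits. We also give a pattern on an $N$-dimensional grid with absolute dimension at most $N$ and rotary dimension $2^{\Omega(N)}$. In terms of learning theory, requiring a feature map to be equivariant can increase the dimension complexity of a translation-invariant class exponentially.

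## 1 Introduction

RoPE (Su et al., 2024) rotates queries and keys so that their inner product depends on the offset between two tokens. ALiBi (Press et al., 2022) and xPos (Sun et al., 2023) have the same property, and trained rotary models contain heads that attend by position alone (Barbero et al., 2025). To select a set of keys, however, a head only has to score them above the others. The selection can depend on the offset alone even when the scores do not. This raises a basic question. *If absolute embeddings of dimension $r$ realize an offset pattern on $n$ positions, can RoPE realize it in dimension $\mathrm{poly}(r,\log n)$?* The least such $r$ is the sign rank, or dimension complexity, of the pattern (Paturi and Simon, 1986; Ben-David et al., 2002). The question therefore asks whether a translation-invariant problem always has a nearly optimal representation by Fourier features.

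Existing results suggest a positive answer. Large-margin representations can be averaged over translations and sparsified by sampling, as we recall in Section 4.1. On the Boolean cube, sign rank and the number of Fourier features are quasi-polynomially related, allowing for the dimension of the cube, for patterns that depend on Hamming distance (Hatami and Qian, 2017; Ada et al., 2017). The closest result in the other direction is that of Göös et al. (2025), who show that testing for a fixed Hamming distance has constant sign rank. That gap is at most polylogarithmic in the number of positions, because a quadratic polynomial in the bits represents the pattern. Lower bounds that pass through sign rank cannot give any gap. The method of Krause and Pudlák (1998) avoids sign rank, but concerns parities, whereas rotary frequencies are real and may be arbitrarily close together.

We answer the question negatively. For each $s\ge20$ we give an explicit pattern with absolute dimension at most $60s$, for which every relative score needs dimension greater than $2^{s-1}$ once $n\ge2^{150s^2}$. This excludes even a quasi-polynomial simulation in $r$ and $\log n$. To our knowledge, it is the first separation of this strength. The proof first shows that a relative score has a small dynamic range on some long interval, after one exponential factor is removed. We then construct a pattern for which small dynamic range and small dimension together would give a large-margin representation of a problem that has none.

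## 2 Preliminaries

### 2.1 Shift Rank and Linear Recurrences

Intervals of positions and offsets consist of integers. The *shift rank* $\operatorname{rk}P$ of a function $P$ on $\mathbb Z^N$ is the dimension of the span of its translates. Every matrix of the form $(P(x_u+y_v))_{u,v}$ has rank at most $\operatorname{rk}P$. Shift rank does not increase when we multiply $P$ by $e^{\langle\gamma,z\rangle}$, take a linear combination of its translates, or compose it with an integer affine map.

A sequence $f:\mathbb Z\to\mathbb C$ has *order at most $d$* if $\chi(T)f=0$, where $T$ is the shift and $\chi$ is a polynomial of degree at most $d$ with $\chi(0)\neq0$. In that case $\operatorname{rk}f\le d$. We refer to the roots of $\chi$ as the roots of $f$, and write

$$[f](m)=\max_{0\le j<d}|f(m+j)|.$$

We use the following standard estimate of Turán type.

**Lemma 1.** *Let $f$ have order at most $d$, and let $t\ge0$. If all roots have modulus at most $1$, then*

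$$[f](m+t)\le(2t+2d)^d\,[f](m).$$

*If all roots have modulus at least $1$, the same bound holds for $[f](m-t)$.*

*Proof.* Let $\lambda_1,\lambda_2,\dots$ be the roots, with multiplicity. Newton interpolation gives

$$X^t\equiv\sum_{0\le j<\deg\chi}h_{t-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i\le j}(X-\lambda_i)\pmod\chi.$$

Here $h_{t-j}$ is the complete homogeneous symmetric polynomial, which has $\binom tj$ monomials. If every $|\lambda_i|\le1$, the coefficients on the right have total absolute value at most $\sum_{j<d}\binom tj2^j\le(2t+1)^d$. Apply this with exponents $t,\dots,t+d-1$. The second statement follows by reversing the sequence. ∎

### 2.2 Relative Patterns and Relative Scores

An *offset pattern* is a function $\sigma:\mathbb Z\to\{\pm1\}$. An *encoding* of dimension $d$ assigns vectors $q_x,k_x\in\mathbb R^d$ to each position $x$. Learned absolute embeddings can produce any such vectors. The encoding *realizes* $\sigma$ on context $n$ if

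$$\sigma(x-y)\,\langle q_x,k_y\rangle>0\qquad(0\le y\le x<n).\tag{1}$$

It is *relative* if, for some function $f$,

$$\langle q_x,k_y\rangle=f(x-y)\qquad(0\le y\le x<n).\tag{2}$$

The threshold zero in (1) is inessential. If a relative encoding only ranks the positive offsets above the negative ones for the last query, one extra coordinate subtracts a constant and gives (1).

### 2.3 The General Form of a Relative Score

In one dimension, RoPE takes $q_x=R^xq$ and $k_y=R^yk$, where $R$ is a direct sum of planar rotations. Its score is a sum of sinusoids, one per plane, with arbitrary frequencies, amplitudes and phases. For positions in $\mathbb Z^N$, one replaces $R^x$ by $\exp(\sum_ix_iB_i)$. Relativity of these matrices is equivalent to the $B_i$ being commuting and skew-symmetric (Liu et al., 2025), and we take this as the definition of $N$-dimensional RoPE. It includes learned orthogonal changes of basis.

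Our one-dimensional lower bound needs only (2). The vectors $k_0,\dots,k_d$ are linearly dependent, so there are coefficients $a_j$, not all zero, with

$$\sum_{j=0}^da_jf(x-j)=0\qquad(d\le x<n).\tag{3}$$

After removing zero coefficients at both ends, we can run this recurrence in both directions. Thus $f$ agrees on $[d,n-1-d]$ with a sequence of order at most $d$.

## 3 A Necessary Condition for Relative Scores

In this section we show that a sequence of small order has a single exponential growth rate on some long interval. For RoPE this is immediate from Lemma 1. The general statement lets us treat all relative scores at once.

**Theorem 1.** *Let $f\ne0$ have order at most $d$. Let $\ell\ge d^2$ be an integer, put $\beta=1+d\ln(4n)$, and let $J$ be an interval with $12d^2\beta\ell\le|J|\le n$. There are $\rho\in\mathbb R$ and an interval $J'\subseteq J$ with $|J'|=\ell$ such that $\tilde f(m)=e^{-\rho m}f(m)$ satisfies*

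$$\max_{m\in J'}|\tilde f(m)|\le e^{3\beta}\,[\tilde f](m_0)\qquad\text{whenever }[m_0,m_0+d-1]\subseteq J'.$$

We divide the proof into three parts.

*Proof.* **Grouping the roots.** Sort the numbers $\ln|\lambda|$ over the roots $\lambda$, and cut the list at every gap larger than $1/\ell$. Each group $C$ spans a real interval $[\rho_C,\rho_C']$ of length at most $d/\ell$. Decompose $f=\sum_Cf_C$, where $f_C$ has its roots in $C$, and discard zero summands. Define

$$\phi_C(m)=\ln\max_{0\le j<d}e^{-\rho_Cj}|f_C(m+j)|.$$

This is finite, because $d$ consecutive zeros would force $f_C=0$. Replacing $\rho_C$ by $\rho_C'$ in the definition changes it by at most $d^2/\ell\le1$. Applying Lemma 1 to $e^{-\rho_Cm}f_C(m)$ and to $e^{-\rho_C'm}f_C(m)$ therefore gives

$$\rho_Ct-\beta\le\phi_C(m+t)-\phi_C(m)\le\rho_C't+\beta\qquad(0\le t\le n).\tag{4}$$

**Finding a dominant group.** Suppose that $C'$ lies above $C$, and put $\Delta=\phi_{C'}-\phi_C$. By (4),

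$$\Delta(m+t)\ge\Delta(m)+t/\ell-2\beta.$$

Let $m_1$ be the first point of $J$ with $\Delta(m_1)\ge-4\beta$, if there is one, and delete $[m_1,m_1+10\beta\ell]$ from $J$. To the left of this interval $\Delta<-4\beta$, and to its right $\Delta>4\beta$.

Do this for every pair of groups. At most $\binom d2\cdot11\beta\ell$ points are deleted, and at most $d^2$ intervals remain. One of them contains an interval $J'$ of size $\ell$. On $J'$, one fixed group $C$ satisfies $\phi_{C'}\le\phi_C-4\beta$ for all $C'\ne C$.

**Removing the growth.** Put $\rho=\rho_C$ and $\phi(m)=\phi_C(m)-\rho m$. By (4), $\phi$ varies by at most $\beta+d\le2\beta$ on $J'$. Hence, for $m\in J'$,

$$|\tilde f(m)|\le(1+de^{-4\beta})e^{\phi(m)}\le2e^{\phi(m_0)+2\beta}.$$

For some $0\le j<d$, the group $C$ contributes a term of modulus $e^{\phi(m_0)}$ to $\tilde f(m_0+j)$. The other groups contribute at most $de^{\phi(m_0)-2\beta}\le\frac12e^{\phi(m_0)}$ in total. Thus $[\tilde f](m_0)\ge\frac12e^{\phi(m_0)}$, and the claim follows from $4e^{2\beta}\le e^{3\beta}$. ∎

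## 4 Revisiting Margins

In this section we recall why RoPE handles every pattern of large margin, and then give a simple pattern whose margin is small. Both facts are versions of known results. We prove them in the forms we need.

### 4.1 Large Margins

The following argument combines averaging over translations with the sampling method of Bruck and Smolensky (1992).

**Lemma 2.** *Suppose that $\|q_x\|,\|k_y\|\le1$ and $\sigma(x-y)\langle q_x,k_y\rangle\ge\mu>0$ for $0\le y\le x<2n$. Then RoPE of dimension $O(\mu^{-2}\log(2n))$ realizes $\sigma$ on context $n$.*

*Proof.* Set $q_x=0$ outside $[0,2n-1]$, and put

$$f(m)=\frac1n\sum_{y=0}^{n-1}\langle q_{y+m},k_y\rangle.$$

Then $\sigma(m)f(m)\ge\mu$ for $0\le m<n$. By Cauchy–Schwarz and Parseval, the Fourier transform of $f$ has $L^1$ norm at most $\sqrt2$. So $f$ is the expectation of a random sinusoid of amplitude at most $\sqrt2$. By Hoeffding's inequality, some average of $O(\mu^{-2}\log(2n))$ samples is within $\mu/2$ of $f$ at all $n$ offsets. ∎

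### 4.2 A Pattern of Small Margin

For $z=(z_0,z_1,z_2,z_3)\in\mathbb Z^4$, define the odd integer

$$g(z)=2\big((z_3-z_0)-(z_1-z_0)(z_2-z_0)\big)+1.$$

With $x_i'=x_i-x_0$ and $y_i'=y_i-y_0$, we have

$$g(x-y)=g(x)-2(y_3'+y_1'y_2')+2x_1'y_2'+2x_2'y_1'.\tag{5}$$

Thus $g(x-y)$ is an inner product in dimension four. Hatami, Hosseini and Lovett (2020) showed that sign patterns of this kind can have polynomially small margin.

**Lemma 3.** *Let $t\ge2$ be an integer, and let $I$ be an interval with $|I|\ge13t^8$. Suppose that $F:\mathbb Z^4\to\mathbb R$ has shift rank at most $d$, and that $\mu\le F\cdot\operatorname{sign}g\le1$ on $I^4$, where $\mu>0$. Then $\mu\le12\sqrt d/t$.*

*Proof.* Choose $c$ with $[c-6t^8,c+6t^8]\subseteq I$, and put

$$F_0(u,v,y)=F(c,c+u,c+v,c+y).$$

On $[-6t^8,6t^8]^3$ we have $|F_0|\le1$, with $F_0\ge\mu$ if $y\ge uv$ and $F_0\le-\mu$ otherwise.

Put $\ell=2t^5$. Draw $u,v\in[1,t^4]$ and $j\in[0,\ell-1]$ independently and uniformly. Let $\psi$ be the distribution of $(u,v,uv+j)$ minus the distribution of $(u,v,uv+j-\ell)$. Then $\psi$ is supported in $[-2t^8,2t^8]^3$, and $\langle F_0,\psi\rangle\ge2\mu$.

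We claim that $|\widehat\psi|\le8/t$ everywhere. Write $\mathbf e(\theta)=e^{2\pi\mathrm i\theta}$. For real $\alpha,\alpha'$ and $|\theta|\le\frac12$, we have $\widehat\psi(\alpha,\alpha',\theta)=S\Lambda$, where

$$S=\mathbb E_{u,v}\,\mathbf e(\alpha u+\alpha'v+\theta uv),\qquad\Lambda=(1-\mathbf e(-\theta\ell))\,\mathbb E_j\,\mathbf e(\theta j).$$

Here $|S|\le1$ and $|\Lambda|\le\min\{2,\ 2\pi\ell|\theta|,\ 1/(\ell|\theta|)\}$. This proves the claim unless

$$\frac1{2t^6}<|\theta|<\frac1{2t^4}.$$

In this range the numbers $\alpha'+\theta u$ have spacing $|\theta|$ and span a length less than $1/2$. At most $1+2t^3$ of them lie within $1/(2t^3)$ of an integer. For every other $u$, the average over $v$ is a geometric sum of modulus at most $1/t$. Hence $|S|\le4/t$, which proves the claim.

Let $X=[-2t^8,2t^8]^3$ and $Y=[-4t^8,4t^8]^3$. Define the $X\times Y$ matrices $A_{xy}=F_0(y-x)$ and $W_{xy}=\psi(y-x)$. The matrix $A$ has rank at most $d$ and entries bounded by $1$, so its trace norm is at most $\sqrt{d|X||Y|}$. The matrix $W$ is a submatrix of a convolution operator, so its operator norm is at most $8/t$. Therefore

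$$2\mu|X|\le\langle A,W\rangle\le\frac8t\sqrt{d|X||Y|}.$$

Since $|Y|\le8|X|$, the lemma follows. ∎

### 4.3 Discussion of Margins

Lemma 2 shows that a separating pattern must have small margin. Small margin is not sufficient, since (5) is itself a relative score of dimension four. We will let $s$ copies of $g$ compete, with only one copy determining the sign. The coordinates of the losing copies can then move freely, and we use this freedom to improve the margin on the winning copy.

## 5 Exponential Separations

In this section we present the main results. Fix $s\ge20$, and set

$$D=2^s,\qquad N=4s,\qquad H=D^{36},\qquad\mathcal B=[-H,H]^N.$$

Split $z\in\mathbb Z^N$ into blocks $z^1,\dots,z^s\in\mathbb Z^4$. The *winner* is the block $b$ that maximizes $sz^b_0+b$. It has the largest first coordinate, with ties resolved by the index. Define

$$\tau_s(z)=\operatorname{sign}g(z^b)\qquad\text{for the winner }b.$$

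To obtain a one-dimensional pattern, choose distinct primes $p_1,\dots,p_N$ in $(10H,20H]$. They exist by the standard bound $\pi(2x)-\pi(x)>x/(3\ln2x)$ for integers $x\ge2$. Let $Q$ be their product, and let $z(m)$ be the vector of residues of $m$ modulo the $p_i$, chosen with least absolute value. Define

$$\sigma_s(m)=\begin{cases}\tau_s(z(m))&\text{if }z(m)\in\mathcal B,\\-1&\text{otherwise.}\end{cases}$$

**Theorem 2.** *There is an encoding of dimension $N$ whose score has sign $\tau_s(x-y)$ for all $x,y\in[0,H]^N$. Every $N$-dimensional RoPE with this property has dimension greater than $2^{N/4-1}$.*

**Theorem 3.** *The pattern $\sigma_s$ has the following properties.*

1. *An encoding of dimension $60s$ realizes it on every context.*
2. *Every relative encoding that realizes it on a context $n\ge2^{150s^2}$ has dimension greater than $2^{s-1}$.*
3. *RoPE of dimension at most $2^{146s}$ realizes it on every context.*

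Taking $s=\lfloor\sqrt{(\log_2n)/150}\rfloor$ gives the bounds in the abstract. Both lower bounds follow from one lemma.

### 5.1 Lower Bound via Competing Blocks

**Lemma 4.** *No function $P:\mathbb Z^N\to\mathbb R$ satisfies all of the following conditions:*

1. $\operatorname{rk}P\le D/2$;
2. $\tau_sP>0$ *on* $\mathcal B$;
3. $\max_{\mathcal B}|P|\le e^{D^2}\max_{[0,D]^N}|P|$.

*Proof.* Suppose that $P$ exists, and normalize it so that $\max_{[0,D]^N}|P|=1$. Define

$$\widetilde P(z)=P(z)\exp\Big(\frac{6D^2}H\sum_iz_i\Big),\qquad G(h)=\max_{[-H,h]^N}|\widetilde P|.$$

The function $\widetilde P$ still satisfies Conditions 1 and 2.

Let $D\le h\le H/(6N)$. On $[-H,h]^N$ the exponential factor is at most $e^{D^2}$, and on $[0,D]^N$ it is at least $1$. Hence

$$1\le G(h)\le e^{2D^2}.\tag{6}$$

At a point of $[-H,h]^N$ with some coordinate below $-H/3$, the factor is less than $e^{-D^2}$, so $|\widetilde P|<1$. The maximum $G(h)$ is therefore attained in $[-H/3,h]^N$.

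Put $w=D^{33}$, and consider the values $h=D+jsw$ for $0\le j\le2D^2$. They are at most $3sD^{35}\le H/(6N)$, because $72s^2\le D$. By (6), two consecutive values satisfy

$$G(h+sw)\le e\,G(h).\tag{7}$$

Fix this $h$, write $G=G(h)$, and choose $a\in[-H/3,h]^N$ with $|\widetilde P(a)|=G$.

For each block $b$, define

$$I_b=[h+(b-1)w+1,\ h+bw].$$

Let $\Xi_b$ be the set of assignments to the other blocks in which every coordinate lies in $[-H,h+(b-1)w]$. For $\omega\in I_b^4$ and $\xi\in\Xi_b$, write $(\omega,\xi)$ for the combined point. Block $b$ is the winner there, so Condition 2 and (7) give

$$0<\widetilde P(\omega,\xi)\operatorname{sign}g(\omega)\le eG.\tag{8}$$

Call $\omega\in I_b^4$ *weak* if $|\widetilde P(\omega,\xi)|\le G/(3D^2)$ for every $\xi\in\Xi_b$.

**Case 1: every block $b$ has a weak point $\omega^b$.** For $u,v\in\{0,1\}^s$, let $z(u,v)$ have blocks

$$z(u,v)^b=a^b+(u_b-v_b)(a^b-\omega^b).$$

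The $D\times D$ matrix $M_{uv}=\widetilde P(z(u,v))$ has rank at most $D/2$, and all its diagonal entries equal $\widetilde P(a)$.

Each block of $z(u,v)$ is $\omega^b$, $a^b$ or $2a^b-\omega^b$. The last two lie in $[-H,h]^4$. Indeed, coordinatewise,

$$-H\le-\frac{2H}3-\frac H{6N}\le2a^b-\omega^b\le a^b\le h.$$

By (7), every entry of $M$ has modulus at most $eG$.

Suppose that the coordinatewise inequality $v\le u$ fails. Take the largest $b$ with $u_b=0$ and $v_b=1$. Block $b$ equals $\omega^b$. The later blocks lie in $[-H,h]^4$, and the earlier ones lie in $[-H,h+(b-1)w]^4$. The other blocks therefore form an element of $\Xi_b$, and $|M_{uv}|\le G/(3D^2)$.

Let $M'$ be obtained by setting all these entries to zero. It is triangular in any ordering that extends the coordinatewise order, so $|\det M'|=G^D$. In operator norm,

$$\|M'\|\le eDG,\qquad\|M'-M\|\le\frac G{3D}.$$

Since $M$ has rank at most $D/2$, at least $D/2$ singular values of $M'$ are at most $G/(3D)$. Thus

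$$G^D\le(eDG)^{D/2}\Big(\frac G{3D}\Big)^{D/2}=\Big(\frac e3\Big)^{D/2}G^D,$$

a contradiction.

**Case 2: some block $b$ has no weak point.** The functions $\omega\mapsto\widetilde P(\omega,\xi)$, for $\xi\in\Xi_b$, span a space of dimension $r\le D/2$. Choose $\xi_1,\dots,\xi_r\in\Xi_b$ whose functions have the largest absolute determinant in some fixed basis of that space. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each of the functions is a linear combination of these $r$ with coefficients of modulus at most $1$. Hence

$$\sum_{j=1}^r|\widetilde P(\omega,\xi_j)|\ge\max_{\xi\in\Xi_b}|\widetilde P(\omega,\xi)|>\frac G{3D^2}\qquad(\omega\in I_b^4).$$

Define, for $\omega\in\mathbb Z^4$,

$$F(\omega)=\frac2{3DG}\sum_{j=1}^r\widetilde P(\omega,\xi_j).$$

This is a restriction of a linear combination of translates of $\widetilde P$, so $\operatorname{rk}F\le D/2$. By (8), all summands have the sign of $g(\omega)$ on $I_b^4$. Therefore

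$$\frac2{9D^3}\le F\cdot\operatorname{sign}g\le1\qquad\text{on }I_b^4.$$

Lemma 3 applies with $t=D^4$, since $w\ge13D^{32}$. It gives $2/(9D^3)\le12\sqrt{D/2}/D^4$, which is false for $D\ge2^{20}$. ∎

*Proof of Theorem 2.* For the upper bound, put $K=H^3$ and

$$\Phi(z)=\sum_{b=1}^sK^{sz_0^b+b}\,g(z^b).$$

If every $|z_i|<20H$, then $1\le|g(z^b)|\le3300H^2\le K/(4s)$. The exponents $sz_0^b+b$ are distinct integers. If $E$ is the largest, the losing blocks contribute at most $K^E/4$ in absolute value. Thus

$$\tfrac34K^E\le\tau_s(z)\Phi(z)\le K^{20sH+1}.\tag{9}$$

By (5), each summand of $\Phi(x-y)$ is an inner product in dimension four. This gives an encoding of dimension $4s=N$.

For the lower bound, suppose that a RoPE of dimension $d\le D/2$ has the required signs, and let $P(z)$ be its score at offset $z$. Then Conditions 1 and 2 hold. Along axis $i$, the function $P$ satisfies the recurrence given by the characteristic polynomial of $\exp(B_i)$, whose roots have modulus $1$. Applying Lemma 1 along each axis in turn gives

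$$\max_{\mathcal B}|P|\le(4H)^{dN}\max_{[0,d-1]^N}|P|.$$

Since $dN\ln(4H)\le52s^2D\le D^2$, Condition 3 also holds. This contradicts Lemma 4. ∎

### 5.2 From N Dimensions to One

Passing to a single axis raises two questions. **Q1:** How can an absolute encoding subtract residues without paying for all $2^N$ patterns of wraparound? **Q2:** Why can a relative encoding not use the real exponentials in $\Phi$, now that it is not required to be orthogonal?

**Q1: Avoiding wraparound.** We use shifted grids, a device from computational geometry (Hochbaum and Maass, 1985; Chan, 1998), separately in each block. Put $L=K^{40sH}$ and

$$\Psi(z)=\Phi(z)-\sum_{i=1}^N\Big(L^{2(z_i-H)-1}+L^{2(-z_i-H)-1}\Big).$$

On $\mathcal B$, the subtracted penalty is at most $2N/L\le K^{-sH}/4\le K^E/4$. Outside $\mathcal B$, it is at least $L$. Whenever every $|z_i|<20H$, inequality (9) therefore gives

$$\tau_s(z)\Psi(z)\ge\tfrac12K^E\quad(z\in\mathcal B),\qquad\Psi(z)\le-\tfrac12L\quad(z\notin\mathcal B).\tag{10}$$

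Write $\Psi(z)=\sum_b\Psi_b(z^b)$. There are maps $U_b,V_b:\mathbb Z^4\to\mathbb R^{12}$ with

$$\Psi_b(u-v)=\langle U_b(u),V_b(v)\rangle.$$

They use four coordinates for (5) and eight for the penalties.

For a position $x$ and $\nu\in\{0,1,2,3,4\}$, let $x_i^{(\nu)}\in[0,p_i-1]$ be the residue of $x+2\nu H$ modulo $p_i$. Call $\nu$ *bad* for coordinate $i$ if

$$x_i^{(\nu)}\notin[H,p_i-H-1].$$

The excluded residues form a cyclic interval of size $2H$, and $p_i>10H$. Hence at most one $\nu$ is bad for each coordinate. Each block $b$ has four coordinates, so some shift $\nu_b(x)$ is bad for none of them.

Give the encoding one slot of dimension $12$ for each pair $(b,\nu)$, for a total of $60s$.

- In every slot $(b,\nu)$, the key $k_y$ stores $V_b$ evaluated at block $b$ of $y^{(\nu)}$.
- In the slots with $\nu=\nu_b(x)$, the query $q_x$ stores $U_b$ evaluated at block $b$ of $x^{(\nu)}$. Its other slots are zero.

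Then $\langle q_x,k_y\rangle=\Psi(\zeta)$, where $\zeta_i=x_i^{(\nu)}-y_i^{(\nu)}$ and $\nu$ is the shift chosen for the block containing $i$. We have $|\zeta_i|<20H$ and $\zeta_i\equiv x-y\pmod{p_i}$.

Let $z=z(x-y)$. If $|z_i|\le H$, then $x_i^{(\nu)}-z_i$ lies in $[0,p_i-1]$ and is congruent to $y_i^{(\nu)}$. The two are therefore equal, and $\zeta_i=z_i$. If $|z_i|>H$, then $|\zeta_i|>H$, because $z_i$ has least absolute value in its residue class. By (10), the score has sign $\sigma_s(x-y)$ for all $x,y\in\mathbb Z$. This proves Part 1 of Theorem 3.

The sequence $\Psi(z(m))$ also has sign $\sigma_s(m)$. It is a sum of $s$ periodic sequences, each with period at most $(20H)^4$. Their Fourier expansions give a RoPE of dimension at most $2s(20H)^4\le2^{146s}$. This proves Part 3.

**Q2: Removing exponential growth.** The function $\Phi$ grows independently in $s$ directions. By Theorem 1, a relative score has only one growth rate on a suitable interval, and we can divide it out.

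Suppose that Part 2 fails. By padding the vectors and shortening the context, we may assume that $d=D/2$ and $n=2^{150s^2}$. By (3), there is a real sequence $f$ of order at most $d$ with $\sigma_sf>0$ on $J=[d,n-1-d]$.

Set $\ell=5NHQ\ge d^2$ and $\beta=1+d\ln(4n)$. For $s\ge20$,

$$3\beta\le159s^2D\le D^2,\qquad12d^2\beta\ell\le D^{41}(20H)^N\le2^{144s^2+61s}\le|J|.$$

Theorem 1 provides an interval $J'\subseteq J$ of size $\ell$ and a sequence $\tilde f(m)=e^{-\rho m}f(m)$.

By the Chinese remainder theorem, there are integers $c_i$ congruent to $1$ modulo $p_i$ and to $0$ modulo the other primes. Take $c_i\in[0,Q-1]$ for $i\ge2$, and $c_1=1-\sum_{i\ge2}c_i$. Then

$$\sum_ic_i=1,\qquad\sum_i|c_i|\le2NQ.$$

Choose a multiple $m_0$ of $Q$ with $[m_0-2NHQ,\ m_0+2NHQ]\subseteq J'$, and define

$$P(z)=\tilde f\Big(m_0+\sum_ic_iz_i\Big).$$

We check the three conditions of Lemma 4.

1. We have $\operatorname{rk}P\le\operatorname{rk}f\le D/2$.
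2. For $z\in\mathcal B$, the argument of $\tilde f$ lies in $J'$ and has residue vector $z$. Hence $P(z)$ has sign $\tau_s(z)$.
3. We have $P(j,\dots,j)=\tilde f(m_0+j)$. Theorem 1 gives
$$\max_{\mathcal B}|P|\le e^{3\beta}[\tilde f](m_0)\le e^{D^2}\max_{[0,D]^N}|P|.$$

This contradicts Lemma 4 and completes the proof of Theorem 3. ∎

## 6 Structural Analysis of the Separation

**Precision.** Every coordinate of the absolute encoding is an integer with $O(s)$ bits, multiplied by a power of two whose exponent has $O(s)$ bits. Moreover,

$$\sum_i|(q_x)_i(k_y)_i|\le2^{O(s)}\,|\langle q_x,k_y\rangle|.$$

For $\zeta\in\mathcal B$, each product is $O(H^2K^E)$ and the score has modulus at least $K^E/2$. For $\zeta\notin\mathcal B$, the penalties share one sign and dominate the other products. The sign is therefore computed correctly in floating-point arithmetic with $O(s)$ bits.

**Where relativity fails.** When $z(x-y)\in\mathcal B$, the absolute score equals $\Psi(z(x-y))$ and is exactly relative. All other scores are at most $-L/2$, while offset zero has a positive score. The encoding thus departs from (2) only on pairs that receive total softmax weight at most $ne^{-L/2}$ in each row. The whole saving in dimension comes from the freedom in these suppressed logits.

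**Equivariant features and recurrent models.** The lower bound uses relativity only through (3). By Cayley–Hamilton, it therefore applies to every sequence $f(m)=c^\top R^mb$, with $R$ an arbitrary real matrix. A time-invariant linear recurrence whose output has sign $\sigma_s(m)$ needs more than $2^{s-1}$ states, although the Hankel matrix $(\sigma_s(x+y))$ has sign rank at most $60s$.

Likewise, consider the class of translates of $\sigma_s$ on $\mathbb Z/Q\mathbb Z$, where $\log Q=\Theta(s^2)$. The absolute encoding has period $Q$, so it embeds this class into halfspaces of dimension $O(\sqrt{\log Q})$. An equivariant feature map satisfies $\varphi(x+1)=R\varphi(x)$. Any such map that embeds the class has dimension $2^{\Omega(\sqrt{\log Q})}$.

## 7 Conclusion and Limitations

We have shown that requiring relative scores is exponentially more restrictive than requiring a relative attention pattern. On the patterns $\sigma_s$, absolute embeddings use dimension $O(s)$, while the optimal rotary dimension is $2^{\Theta(s)}$. Learning the frequencies, changing the basis, adding linear biases or allowing exponential decay does not close this gap.

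The result is asymptotic, and our constants put it far beyond practical context lengths. It concerns the ranking produced by one head with inner-product scores. It does not cover tables of relative biases, or deep models that first compute absolute positions. By Lemma 2, a gap of this size also requires a small Euclidean margin. It remains open whether polylogarithmic absolute dimension can coexist with rotary dimension $n^{\Omega(1)}$, and whether an exponential gap occurs on the Boolean cube.

## References

- A. Ada, O. Fawzi and R. Kulkarni. On the spectral properties of symmetric functions. Preprint, 2017.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
- F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu and P. Veličković. Round and round we go! What makes rotary positional encodings useful? *ICLR*, 2025.
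- S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.
- J. Bruck and R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM Journal on Computing*, 1992.
- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 1998.
- M. Göös, N. Harms, V. Imbach and D. Sokolov. Sign-rank of $k$-Hamming distance is constant. *FOCS*, 2025.
- H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
- H. Hatami and Y. Qian. The unbounded-error communication complexity of symmetric XOR functions. Preprint, 2017.
- D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.
- M. Krause and P. Pudlák. Computing Boolean functions by polynomials and threshold circuits. *Computational Complexity*, 1998.
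- H. Liu, L. Lin, J. Sun, Z. Shangguan, M. A. Alvarez and H. Zhou. Rethinking RoPE: A mathematical blueprint for N-dimensional rotary positional embedding. arXiv:2504.06308, 2025.
- R. Paturi and J. Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 1986.
- O. Press, N. A. Smith and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*, 2022.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 2024.
- Y. Sun et al. A length-extrapolatable transformer. *ACL*, 2023.
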